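# A THRESHOLD, NOT A HORIZON: FAULT-TOLERANT STATE TRACKING VIA DYADIC SCANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weight-shared dyadic scan computes the prefix products of a finite monoid at every length, provided that every local update is correct. If updates fail independently with probability $\varepsilon$, its accuracy on a group decays to chance beyond length about $1/\varepsilon$. We prove that this horizon can be removed at no asymptotic cost in the length $n$. For every finite monoid we construct one causal block of fixed width that, after $O(\log n)$ iterations, is correct at each position with probability at least $1-C\varepsilon$. The constant $C$ is absolute, every update may fail, and a failed update may write any state. Each iteration reads one partner at a power-of-two offset. No tokens are added, and neither inputs nor outputs are encoded. The block is given its input token at every iteration, one binary digit of its position, and a fixed, fault-free schedule of offsets and sentinel symbols. For nontrivial groups and fixed $\varepsilon>0$, rereading the input is necessary, the usual doubling offsets cannot succeed, and $\Omega(\log n)$ iterations are needed even with full attention and unbounded width. The weights are constructed rather than trained, and the constants are large.

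## 1 INTRODUCTION

Consider tracking parity with a device that errs once in a million updates. It looks perfect on a thousand tokens and guesses on a billion, because one lost bit makes the answer unrecoverable. A better device postpones the failure but does not remove it.

Logarithmic-depth transformers can track any finite state (Liu et al., 2023; Chi et al., 2023; Merrill & Sabharwal, 2025). The Dyadic Scan Transformer (DST) of Anonymous (2027) adds a guarantee for a trained model: if its projected block is right on a finite table of cases, it is right at all lengths. This guarantee needs every evaluation of the block to be right. Projection absorbs small perturbations, but Gaussian noise or sampling will occasionally select a wrong codeword. We ask whether a block that is only *usually* right can support every length, with the constant width and logarithmic depth that make scans attractive.

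The difficulty begins at the input. To lose none of $n$ symbols, the model must read them about $\log n$ times each. A token cannot tally its own readings, since it has constant memory and that memory is also corrupted. Giving each symbol $\log n$ helper tokens increases the length. Letting symbols take turns with the helpers suggests $\log^2 n$ iterations. Multiplying first and voting afterwards also fails, since every long product is already noise.

**The intuition: double the evidence whenever the window grows.** A long window has one product and many tokens, so it has room to spare. We compute the evidence about short windows twice, pool it, and merge adjacent windows. The freed tokens then protect the pooled evidence. Evidence is kept as a sorted list and is never rounded to a single answer along the way. This keeps the error exponent proportional to the total time spent reading.

**Contributions and scope.** First, we prove a threshold theorem for causal scans with reinjected inputs, a position bit, and a supplied schedule (Theorem 1). Second, we show that for this block the finite transition check need only hold with probability $1-\varepsilon$ (Corollary 1). A short fault-free ending gives exact-sequence accuracy (Corollary 2). Third, we show that the iteration count is optimal for groups and that the original DST has no such threshold (Proposition 1). All results concern representation. We make no claim about training.

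## 2 The noisy scan model

Appendix A lists the notation.

**The task.** Let $(M,\circ,1)$ be a finite monoid. Tokens are numbered $0,\dots,n-1$. Token $i$ receives $x_i\in M$ and must output $y_i=x_0\circ\cdots\circ x_i$. Transition monoids give all regular languages. Write $\mathrm{bit}_r(i)=\lfloor i/2^r\rfloor \bmod 2$, and let $v_2(m)$ be the exponent of the largest power of two dividing $m$.

**Architecture: supplied schedule, shared update.** A *schedule* is a sequence of pairs $(r_t,f_t)$, where $r_t\ge0$ is a scale and $f_t$ is a sentinel symbol from a finite alphabet. States lie in a finite set $Q$ and evolve by one rule:

$$h_i^{t+1}=\Phi\big(h_i^t,\;h_{i-2^{r_t}}^t,\;x_i,\;\mathrm{bit}_{r_t}(i),\;f_t\big). \tag{1}$$

A missing partner is read as a special symbol. A decoder $g:Q\to M$ gives the output.

Projected DST is the case where $r_t=t$, the sentinel is constant, the input enters only at initialization, and the bit is ignored. Reinjecting $x_i$ is standard in looped models (Fan et al., 2025). The bit is a block-diagonal mask feature: it says whether the token and its partner share an aligned block of length $2^{r_t+1}$. Every rule of the form (1) is realized by attention over self, partner and sentinel, followed by a two-layer ReLU network (Appendix B.6).

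**Faults.** A random set $F$ of pairs $(i,t)$ marks the faulty updates. At such a pair, $h_i^{t+1}$ is an arbitrary element of $Q$, chosen with full knowledge of the input and of $F$. Faults are *$\varepsilon$-bounded* if

$$\Pr[S\subseteq F]\le\varepsilon^{|S|}\quad\text{for every finite set }S.$$

This includes independent faults of rate $\varepsilon$ and allows correlations. A fault destroys the whole token state, so redundancy inside a token gives no protection.

## 3 What survives the noise

The construction is in §4 and the proofs are in Appendix B.

**Theorem 1 (Threshold for dyadic scans).** *There are an absolute constant $C$, a single schedule, and times $T(n)\le C\log_2(2n)$ with the following property. Every finite monoid $M$ has a rule of the form (1), with $|Q|\le2^{C|M|}$, and a decoder $g$ such that*

$$\Pr\big[g(h_i^{T(n)})\ne y_i\big]\le C\varepsilon$$

*for every length $n$, input, position $i<n$, choice of initial states, and $\varepsilon$-bounded fault process.*

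The length determines only when to stop. The error bound is optimal up to $C$ when $|M|\ge2$, since the last update can fail.

**Corollary 1 (Transfer from a probably correct table).** *Fix an injective codebook for $Q$. Run a randomized block, followed by nearest-codeword projection, on the schedule of Theorem 1, with independent randomness at each token and iteration. Suppose that on each of the finitely many argument tuples of $\Phi$, it returns the required codeword with probability at least $1-\varepsilon$. Then each output is wrong with probability at most $C\varepsilon$, at every length.*

*In particular, for each $M$ and $\delta>0$ there are a block and a variance $\sigma^2>0$ such that adding independent Gaussian noise of that variance before every projection leaves the error at most $\delta$ at every position and length.*

**Corollary 2 (Exact sequences).** *For $n\ge4$, the rule of Theorem 1 has a schedule of $O(\log n)$ iterations, depending on $n$, with the following property. If faults are $\varepsilon$-bounded and the last $O((\log\log n)^2)$ iterations are fault-free, then all $n$ outputs are correct with probability at least $1-(C\varepsilon)^{\log_2 n}$.*

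**Why reread the input, and why change the offsets?** Consider any looped model, with any state space and mask, in which $x_j$ enters only through updates of token $j$. Call these updates *reads*. The initial embedding counts as an update and can fail. A read is *relevant* if the masks contain a path from it to the last token's output.

**Proposition 1 (Reading obstruction).** *Let $M$ be a finite group and let the input be uniform. Suppose each update independently resets its token to a fixed state with probability $\varepsilon$. If $N$ tokens each have at most $m$ relevant reads, then the last output is correct with probability at most $1/|M|+\exp(-N\varepsilon^m)$.*

For a nontrivial group and fixed $0<\varepsilon<1$, this has three consequences.

- A model that embeds its input once has $m=1$ and $N=n$. This includes DST, whose advantage over chance is at most $e^{-\varepsilon n}$.
- Reinjection does not rescue the offsets $1,2,4,\dots$. All offsets after the first are even, so the $\lfloor n/2\rfloor$ tokens at odd distance from the output still have one relevant read.
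- Constant advantage requires at least $(\log n-O(1))/\log(1/\varepsilon)$ iterations, even with full attention and unbounded width.

## 4 From one reading to many

We describe a program for each integer $K\ge1$. It handles all $n$ with $\log_2(2n)\le2^{K-1}$. This section describes its fault-free behavior.

**Operations and votes.** A state consists of a fixed number of *tracks*, each holding a subset of $M$, together with buffers for votes. There are two kinds of *step*.

- An *operation* takes one iteration. It overwrites one track with one operand, or with the union, intersection or product $AB=\{a\circ b:a\in A,b\in B\}$ of two operands. An operand is a track of the token, a track of its partner, $\{x_i\}$, or $\{1\}$. The formula may depend on the position bit.
- A *vote* with power-of-two offset $d$ acts on every track $Z$. It replaces $Z(i)$ by the set of elements lying in at least three of
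$$Z(i),\ Z(i-d),\ Z(i-2d),\ Z(i-4d),\ Z(i-8d).$$
It takes four iterations, and the tracks change only in the last.

The sentinel symbol names the action to perform. Using scratch tracks, a formula can depend on any three bits of $i$ at the cost of $O(1)$ operations.

A missing partner is read as $\{1\}$ on every track. Equivalently, we work on all of $\mathbb Z$, where negative positions have input $1$, tracks $\{1\}$, and no faults. Every step preserves those values. Positions beyond $n-1$ never affect the outputs.

**Levels.** Fix a large integer $H$, chosen in Appendix B.1. For $k\ge0$ put

$$a_k=Hk^2,\qquad \ell_k=2^{a_{k+1}+1},\qquad B_k=2^{2k+1}\ell_k,\qquad P_k=2^{a_{k+2}}. \tag{2}$$

Every vote has an *order* $j\ge0$. Successive votes of order $j$ cycle through the five offsets $2^{a_j}16^s$, $0\le s\le4$.

The program is a list of *instructions*. Each is one operation, one vote, or one widening (three operations, defined below). Each has a *level* $k\ge0$, and operations of level $k$ move data only by multiples of $2^{a_k}$. Votes arise in two ways:

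- A *sweep* of level $k$ consists of $k$ instructions, voting at orders $0,1,\dots,k-1$.
- After the $m$-th instruction we insert a *maintenance vote* of order $v_2(m)$, if $v_2(m)$ is smaller than that instruction's level.

**Slots.** A track has *pitch* $\ell$ and *margin* $\mu$ if it is cut into aligned *slots* of $\ell$ positions and, within each slot in use, all positions after the first $\mu$ hold the same set. An operation acts slot by slot when its offset is a multiple of $\ell$ and its bit is constant on slots. A vote preserves slot values and adds $8d$ to the margin. All blocks below are aligned. We use three moves.

*Shift.* Moving a track right by $D$ takes one operation per nonzero binary digit of $D$.

*Exchange.* Number the slots within each block of length $B$. Slot $s$ receives a copy of either of the slots $s$ and $s\oplus2^u$ of the preceding block, or their union or intersection. The choice may depend on two bits of $s$. Shifts by $B$ and $B\pm2^u\ell$, followed by a selection, do this in $O(\log B)$ operations. An exchange delays the data by one block. It can copy data along one bit of $s$, move a dependence from one bit of $s$ to an unused bit, or perform one layer of a bitonic sorter (Batcher, 1968).

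*Widening.* Suppose the margin is at most $\ell/2$. Shift by $\ell/2$. Then, for $2^r=\ell/2$ and $2^r=\ell$ in turn, copy from the partner wherever $\mathrm{bit}_r(i)=1$. No vote interrupts these three operations. Each interval of length $2\ell$ is now filled with copies of the last quarter of its predecessor. The track has pitch $2\ell$ and margin zero, and new slot $p$ holds old slot $2p-1$. After $\delta\ge1$ widenings,

$$\text{new slot }p\text{ holds old slot }2^\delta(p-1)+1. \tag{3}$$

**The reader.** The procedure $\mathrm{Read}(k)$ produces a list $z_0,\dots,z_{2^k-1}$ of subsets of $M$ for each input block of length $B_k$. Without faults, every entry is the singleton containing the block's product. The list appears on track $Z$ at pitch $\ell_k$, a fixed number of blocks to the right. We call this displacement the *lag*. Of the $2^{2k+1}$ slots in the output block, slot $s$ holds $z_{s\bmod2^k}$.

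The procedure also uses a *row length* $W$, a power of two with $W\ge B_k$, which its subcalls share. Position $i$ is in row $R=\lfloor i/W\rfloor$. The instructions of $\mathrm{Read}(k)$ outside its subcalls have level $k$. Every call ends with an *exit*, the operation $Z\leftarrow Z$, which serves only the analysis.

$\mathrm{Read}(0)$ sets $Z(i)\leftarrow\{x_i\}$ and applies $Z(i)\leftarrow Z(i-d)Z(i)$ for $d=1,2,\dots,B_0/2$. It shifts by one, copies the first position of each block across that block by doubling, and exits.

For $k\ge1$, $\mathrm{Read}(k)$ has seven parts.

1. **Read and park.** Call $\mathrm{Read}(k-1)$. Its output does not depend on the top $k$ bits of the slot index. Let $\tau\in[0,2^k)$ be the number these bits spell. For each $u<k$, copy from $2^u$ rows earlier wherever $\mathrm{bit}_u(\tau)=1$. Index $\tau$ of row $R$ now holds the data of row $R-\tau$.

   Copy $Z$ to a storage track $S$ in the rows with $\mathrm{bit}_{k-1}(R)=1$. Only the rows $R\equiv2^{k-1}\pmod{2^k}$ will be used, and together they hold every list. Their lower bits are zero, so calls of smaller level never overwrite them. One storage track therefore serves all levels.

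2. **Read again.** Call $\mathrm{Read}(k-1)$.

3. **Fetch.** Let $Z'$ be $S$ shifted by $2^{k-1}$ rows. For each $u<k$, copy from $2^u$ rows earlier wherever $\mathrm{bit}_u(R)=1$. With $\rho=R\bmod2^k$, index $\tau$ now holds the data of row $R-\rho-2^{k-1}-\tau$.

   For each $u<k$, shift by $2^u$ units of $\tau$ wherever $\mathrm{bit}_u(R)=1$. Index $2^k-1$ now holds the data of row $R-(3\cdot2^{k-1}-1)$. Copy it to all values of $\tau$ by $k$ exchanges. Shift $Z$ by $(3\cdot2^{k-1}-1)W+kB_{k-1}$, so that $Z$ and $Z'$ have equal lags.

4. **Pool.** Set $Z\leftarrow Z'$ where $\tau$ is odd. This concatenates the two lists. Apply a bitonic sorter to the $2^k$ entries, with comparator $(A,A')\mapsto(A\cup A',A\cap A')$. Each element of $M$ keeps its number of occurrences, and these move to the front of the list.

5. **Multiply.** Apply $Z(i)\leftarrow Z(i-d)Z(i)$ for $d=B_{k-1},2B_{k-1},\dots,B_k/2$. One short block in every $B_k/B_{k-1}$ now holds the entrywise product of the lists for an input block of length $B_k$. Shift by less than $B_k$ so that these short blocks start at multiples of $B_k$.

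6. **Widen.** Let $2^\delta=\ell_k/\ell_{k-1}$. By exchanges in blocks of length $B_k$, repeat the first $2^k$ slots throughout the block. Then move the $k$ bits that index the list up by $\delta$ places, highest first. Each aligned run of $2^\delta$ slots now agrees. Widen $\delta$ times. By (3), each run becomes one slot, delayed by $\ell_k$. Shift by $B_k-\ell_k$ to restore alignment.

7. **Sweep and exit.**

**The stages.** The reader's answers lag behind the inputs. We remove the lag in stages $k=K,K-1,\dots,0,-1$. The instructions of stage $k$ outside its reader have level $\max(k,0)$.

In stage $k\ge0$, write $P=P_k$. Let $X(q)$ be the product of the inputs in $[(q-1)P,qP)$, and let $U(q)$ be the product of all inputs before $qP$. A track *carries* a function of $q$ if it has pitch $P/4$ and the last quarter of $[qP,(q+1)P)$ holds the value at $q$, as a singleton. The stage makes a track $Y$ carry $U$.

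First call $\mathrm{Read}(k)$ with $W=B_k$. By exchanges, copy the middle entry $z_{\lfloor2^{k-1}\rfloor}$ to all slots of its block. The lag $\Lambda$ is now at most $P/2$ (Lemma 1). Take products at offsets $B_k,2B_k,\dots,P/2$ and shift by $P/2+B_k-\Lambda$. This puts $X(q)$ in the $B_k$-block starting at $qP+P/2$. Widen to pitch $P/4$. By (3), the track carries $X$.

The ordinary scan recurrence

$$X_0=X,\qquad X_{u+1}(q)=X_u(q-2^u)\circ X_u(q)$$

now gives products of $2^u$ consecutive blocks. If $k=K$, set $Y=X_u$ with $u=2^{K-1}$. This equals $U$ on every block that starts before $n$.

If $k<K$, let $A=P_{k+1}/P$. The previous stage left $U(q-(q\bmod A))$ on $Y$ wherever $q\bmod A\ge7A/8$. From the start of stage $k$ we use only this part of $Y$, viewed at pitch $P/4$ with margin zero. Compute

$$V_0=1,\qquad V_{u+1}(q)=\begin{cases}V_u(q-2^u)\circ X_u(q),&\mathrm{bit}_u(q)=1,\\ V_u(q),&\mathrm{bit}_u(q)=0.\end{cases}$$

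Then $V_u(q)$ is the product of the $q\bmod2^u$ blocks before block $q$. So $Y\leftarrow YV_{\log_2A}$ gives $U(q)$ on the last eighth of each group of $A$ blocks. Outside that eighth, apply

$$Y(q)\leftarrow Y(q-A/8)\,X_{\log_2A-3}(q)$$

seven times. Each application fills one more eighth. Every stage $k\ge0$ ends with a sweep.

Stage $-1$ performs the same update of $Y$ with $P=1$, pitch $1$, $A=P_0$ and $X(q)=x_{q-1}$. It then multiplies $Y(i)$ on the right by $\{x_i\}$, which gives $\{y_i\}$. The decoder returns the element of $Y(i)$ when that set is a singleton, and $1$ otherwise.

## 5 Related work

**Learned scans and their stability.** The doubling recurrence is due to Kogge & Stone (1973). RegularGPT (Chi et al., 2023), log-depth recurrent units (Pert et al., 2026) and DST (Anonymous, 2027) learn a shared merge. Our model and its transformer realization start from DST, and Corollary 1 is a counterpart of its exact-transfer theorem for a different table. Chung et al. (2026) show that affine recurrences that preserve state representations cannot correct drift between them. We treat errors that have already crossed a decision boundary. Maass & Sontag (1999) show that fixed-size recurrent networks with bounded states and Gaussian noise recognize only definite languages. A looped model escapes that result because it has $n$ states and can revisit its input.

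**Reliable computation.** Majority restoration goes back to von Neumann (1956). It gives reliable circuits with logarithmic size overhead (Pippenger, 1985), and parity needs $\Omega(n\log n)$ noisy gates (Gács & Gál, 1994). Proposition 1 is an elementary form of the argument behind such lower bounds. Those circuits may feed an input to $\Theta(\log n)$ gates at once, whereas our inputs each feed one token. Gács & Reif (1988) simulate cellular arrays in real time using two extra dimensions. Spielman (1996) obtains polylogarithmic overhead in width and depth. Both start from encoded inputs. We know of no earlier reliable construction, even for parity, with linear width and logarithmic depth in which each unencoded input enters at one site.

**Ingredients.** Hierarchical voting on a line originates with Tsirelson (1978) and Gács (1986). Balasubramanian et al. (2024) give a modern analysis under a fault condition like ours. The ranks of Appendix B follow this tradition, adapted to one-sided votes with constant amortized time. Keeping confidence information between levels is the idea of generalized minimum distance decoding (Forney, 1966). Computing through unresolved values resembles metastability-containing circuits (Friedrichs et al., 2018).

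## 6 Limitations and conclusion

The tolerated noise rate from our proof is far too small to be practical. We do not show that gradient descent finds the rule, and the result does not certify existing DST checkpoints. Continuous states are projected after each iteration, so raw inference remains outside the guarantee. The schedule and position bit are supplied, and we do not know whether the bit can be dropped. The input must remain available, although individual reads may fail. Our lower bounds treat a fault as affecting a whole token.

Under these assumptions, local errors do not limit the length over which a scan can track state. One block, with a small but fixed error rate, works at every length in the same order of depth and work as the noiseless DST.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $K$ | Top level, about $\log_2\log_2 n$ |
| $2^{a_j}$ | Smallest offset of a vote of order $j$ |
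| $\ell_k,\ B_k$ | Pitch and block length of the output of $\mathrm{Read}(k)$ |
| $P_k$ | Block length in stage $k$ |
| $Z,\ S,\ Y$ | Tracks for current lists, parked lists and prefix products |
| $H,\ G,\ C_1,\dots,C_4$ | Constants independent of $M,n,K,\varepsilon$ |

## B PROOFS

### B.1 Time, lag and margins

**Lemma 1 (Schedule).** *There are constants $H$ and $G$, with $H>\log_2G+21$, such that:*

1. *A call of $\mathrm{Read}(k)$, or stage $k$, takes at most $G2^k$ steps.*
2. *Any $G2^j$ consecutive steps of a program include a vote of order $j$.*
3. *In stage $k\ge0$, $\Lambda\le P_k/2$.*
4. *Every margin is at most half the pitch.*

*Proof.* Outside its subcalls, $\mathrm{Read}(k)$ uses $O(k^2+\log B_k)$ moves, each of $O(\log B_k)$ operations. The row shifts have $O(k)$ nonzero binary digits, whatever $W$ is. Its number of steps therefore satisfies

$$L_k\le2L_{k-1}+O\big(H^2(k+1)^4\big),$$

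so $L_k=O(H^22^k)$. A stage adds $O(H^2(k+2)^4)$ steps, and stage $K$ adds another $O(2^K)$. This proves (1) with $G=O(H^2)$.

For (2), consider the first $2^{j+1}$ instructions that start in the window. If all have level above $j$, one is followed by a maintenance vote of order $j$. Otherwise one has level at most $j$. If it lies inside a call of $\mathrm{Read}(j+1)$, that call's sweep votes at order $j$ within $O(H^22^j)$ steps. If not, it lies in a stage $k\le j$, and the program ends within $O(H^22^j)$ steps. Enlarging $G$ by a constant factor makes this last case incompatible with the window's length.

For (3), level $j$ adds at most $2^{j+1}W+O(H(j+1)^2)B_j$ to the lag. Hence $\Lambda=O(H2^k)B_k$, while $P_k/B_k\ge2^{H+k}$ for $H\ge2$. Since $G=O(H^2)$, a sufficiently large $H$ gives both (3) and $H>\log_2G+21$.

For (4), a vote of order $j$ adds at most $2^{a_j+19}$ to a margin. Calls and stages of level $0$ contain no votes. For $k\ge1$, all votes during $\mathrm{Read}(k)$ or stage $k$ have order below $k$. Together they add at most

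$$G2^k\,2^{a_{k-1}+19}\le2^{a_k}=\ell_{k-1}/2.$$

The data handled at level $k$, including the parked lists, has pitch at least $\ell_{k-1}$. Its margin comes only from votes in that call or stage. In particular, $Y$ ends stage $k$ with margin at most $P_k/8$, so the last eighth of each $P_k$-block is intact, as the next stage requires. □

### B.2 Ranks and two comparison runs

**Nodes.** A *node* is one track at one position after one step. Its *parents* are the nodes its formula uses at that position. An untouched track has its previous value as its only parent. A node is *live* if it lies in a slot in use, outside the margin. During a widening, the live nodes are the copies made so far. From now on all nodes are live. The construction and Lemma 1(4) give two properties.

- **(P1)** Parents of live nodes are live. The five parents of a vote node lie in one slot.
- **(P2)** During a call, a node either belongs to the call or is held for a caller, as a parked list or on $Y$. Nodes of the call have all their ancestors in the call and are used later only through its exit. Held data is only copied in place and voted.

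**Ranks.** A node of step $t$ at position $i$ is *hit* if position $i$ has a fault during step $t$ or $t+1$. The second step matters because a vote reads its parents over several iterations. Assign each node a set of *ranks* by these rules:

1. A hit node has rank $0$.
2. A node inherits all ranks of its parents, with two exceptions. A vote of order $j$ does not pass on rank $j$. On track $Z$, the exit of $\mathrm{Read}(k)$ passes on only ranks below $k$.
3. At a vote of order $j$, a node with at least three parents of rank $j$ has rank $j+1$.

Ranks depend only on $F$. Nodes belonging to a call of $\mathrm{Read}(k)$ have ranks at most $k$. An output block of that call *fails* if the parent of one of its exit nodes has rank $k$.

The *lower run* is the fault-free execution in which each exit overwrites $Z$ on its failed blocks by $\varnothing$. The *upper run* overwrites it by $M$. Both runs respect the slots.

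**Lemma 2 (Comparison).** *The actual value of a node with no rank contains its lower value and is contained in its upper value.*

*Proof.* Use induction on steps. The node is not hit, so its formula is applied correctly to what it reads.

At an ordinary operation its parents have no rank, and every operation is monotone under inclusion. At an exit the claim is trivial on a failed block. On any other block the parent has neither rank $k$ nor a smaller rank.

At a vote of order $j$, no parent has a rank other than $j$, and at most two have rank $j$. So three parents have no rank. They are not hit, hence are read correctly. By (P1), all five parents share one lower value and one upper value, which are also those of the node. The majority contains every element common to these three parents, and no element absent from all three. □

### B.3 High ranks are rare

To allow correlated faults, we count witnesses. For an event $E$ determined by $F$, let $w(E)$ be the infimum of $\sum_{S\in\mathcal W}\varepsilon^{|S|}$ over families $\mathcal W$ such that every fault set in $E$ contains a member of $\mathcal W$. Then $\Pr[E]\le w(E)$, and $w$ is monotone and subadditive. If $E$ and $E'$ depend on disjoint sets of pairs $(i,t)$, then

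$$w(E\cap E')\le w(E)\,w(E'). \tag{4}$$

Indeed, witnesses not contained in the relevant set of pairs can be discarded, and the pairwise unions of those that remain are witnesses for $E\cap E'$.

**Lemma 3 (Rank bound).** *There is a constant $C_1$ such that $w(v\text{ has rank }j)\le(C_1\varepsilon)^{3^j}$ for every node $v$ and every $j\ge0$.*

*Proof.* A *trail* is a backward path of nodes, labelled by ranks, in which each edge is one that rule 2 or rule 3 could use. The label stays fixed under rule 2 and drops by one under rule 3. Trails do not depend on $F$. Whether $v$ has rank $j$ is determined by the faults at the positions visited by trails from $(v,j)$.

A trail *crosses* a step if it goes from a node of that step to a parent. It cannot cross a vote of order $j$ from a node labelled $j$. This has two consequences.

- By Lemma 1(2), it crosses at most $G2^j$ steps from nodes labelled $j$. A trail starting with label $j$ thus crosses fewer than $G2^{j+1}$ steps.
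- Call votes of orders $0,1,\dots,j$, occurring in this order but not necessarily consecutively, a *$j$-ladder*. A trail starting with label at most $j$ cannot cross a whole $j$-ladder. Its label is below $j$ once it crosses the last vote, below $j-1$ once it crosses the previous one, and so on.

Fix a node of a vote of order $j$. Consider the trails that start with label $j$ at its five parents. We claim that trails from different parents visit different positions. The vote occurs in a stage above $j$, so every earlier instruction of level at most $j$ lies in a completed call of $\mathrm{Read}(j)$. We examine each source of displacement.

*Operations.* Operations of level above $j$ move data by multiples of $2^{a_{j+1}}$. By (P2), a trail can follow a displacement at a lower level only after crossing the exit of a call of $\mathrm{Read}(j)$. This needs a label below $j$, which is impossible for $j=0$. For $j\ge1$, the sweep just before the exit is a $(j-1)$-ladder, and the trail ends inside it. Hence operations contribute only multiples of $2^{a_{j+1}}$.

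*Votes of higher order.* These also contribute multiples of $2^{a_{j+1}}$.

*Votes of lower order.* There are none for $j=0$. Otherwise their total contribution to a trail lies between $0$ and $G2^{j+1}2^{a_{j-1}+19}$, which is less than $2^{a_j}$ by the choice of $H$.

*Votes of order $j$.* Let $I$ be the interval of steps crossed by the longest of the trails. It contains no $j$-ladder. We show that it contains at most four votes of order $j$.

At most one comes from a sweep, since with two, the later sweep would supply a ladder in $I$.

Next consider a maximal run of instructions of level above $j$. Suppose that $I$ contains two consecutive maintenance votes of order $j$ from this run, after instructions $m-2^{j+1}$ and $m$. The votes after instructions $m-2^j+2^u$, for $u=0,\dots,j$, then form a ladder in $I$. So each run contributes at most one.

Finally, consecutive runs are separated by one call of $\mathrm{Read}(j)$. If $I$ met four runs, it would contain three consecutive such calls. One of the first two is the second subcall of a $\mathrm{Read}(j+1)$, whose sweep is a ladder in $I$. So $I$ meets at most three runs, giving at most four votes in total.

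These votes and the fixed vote therefore use different offsets from the cycle of five. The endpoints of two trails from different parents differ, modulo $2^{a_{j+1}}$, by

$$2^{a_j}\sum_{s=0}^4c_s16^s+L,\qquad |c_s|\le8,\quad |L|<2^{a_j}.$$

The coefficient belonging to the fixed vote is nonzero. The sum is then a nonzero integer, because its lowest nonzero coefficient is not divisible by $16$. The whole expression is nonzero and has absolute value below $2^{a_j+20}\le2^{a_{j+1}}$. The endpoints thus differ. Initial segments of trails are trails, so the claim follows.

Let $p_j$ be the supremum of $w(v\text{ has rank }j)$. A rank $j$ is inherited along one of at most $5^{G2^j}$ paths from a node where it was created. A hit has weight at most $8\varepsilon$. Creating rank $j+1$ requires one of ten triples of parents, and the claim lets us apply (4). Hence

$$p_0\le5^G\cdot8\varepsilon,\qquad p_{j+1}\le10\cdot5^{G2^{j+1}}p_j^3.$$

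The lemma follows with $C_1=8\prod_{j\ge0}\big(10\cdot5^{G2^j}\big)^{3^{-j}}$, which is finite because $2<3$. □

### B.4 Evidence grows linearly with time

For a call of $\mathrm{Read}(k)$ and an input block, define the *deficit* $D\in\{0,\dots,2^k\}$. If the corresponding output block fails, set $D=2^k$. Otherwise set $D=0$ for $k=0$, and for $k\ge1$ set

$$D=\max_b\big(D_1(b)+D_2(b)\big).$$

Here $b$ ranges over the subblocks of length $B_{k-1}$, and $D_1,D_2$ are the deficits in the two subcalls.

**Lemma 4 (Deficits).** *Let $y$ be the product of the input block. In both the lower and the upper run, its output list satisfies*

$$y\in z_s\ \text{ for }s<2^k-D,\qquad z_s\subseteq\{y\}\ \text{ for }s\ge D. \tag{5}$$

*Moreover, there is a constant $C_3$ such that, whenever $0<C_1\varepsilon\le1/2$,*

$$\Pr[D\ge2^{k-1}]\le(C_3\varepsilon)^{\lceil2^{k-1}\rceil}.$$

*Proof.* Statement (5) is vacuous for a failed block and clear for $k=0$. For the inductive step, fix a subblock $b$. In the concatenation of its two lists, its true product is missing from at most $D_1(b)+D_2(b)\le D$ entries. Every other element is present in at most $D$ entries. Sorting moves all occurrences to the front, so (5) holds for $b$ with the value $D$. Both assertions survive the entrywise product over subblocks. The remaining parts of the reader only copy entries.

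For the tail bound, put $\theta=1/(C_1\varepsilon)\ge2$. Let $\varphi_k$ be the least number that is at least $1$ and bounds

$$\sum_{d=0}^{2^k}\theta^d\,w(D\ge d)$$

for all calls and blocks at level $k$. By (P2), a deficit depends only on faults during its own call, including the exit. The two subcalls are disjoint in time, so (4) applies to them. By Lemma 3, failure has weight at most $B_k\theta^{-3^k}$.

If $D\ge d$ without failure, then some subblock has $D_1\ge d_1$ and $D_2\ge d_2$ with $d_1+d_2=d$ and $0\le d_1,d_2\le2^{k-1}$. Therefore

$$\varphi_k\le B_k\varphi_{k-1}^2+2B_k\theta^{2^k-3^k}\le3B_k\varphi_{k-1}^2,\qquad\varphi_0\le3B_0.$$

It follows that $\varphi_k\le C_2^{2^k}$, where $C_2=\prod_{j\ge0}(3B_j)^{2^{-j}}$. This product converges because $\log B_j=O((j+1)^2)$. The single term $d=\lceil2^{k-1}\rceil$ gives the bound with $C_3=C_1C_2^2$. □

### B.5 The threshold (Theorem 1)

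The schedule concatenates the programs for $K=1,2,\dots$. It does not depend on $M$, and no program uses the states left by its predecessor. Given $n$, choose the least $K\ge1$ with $2^{K-1}\ge\log_2(2n)$, and let $T(n)$ be the end of program $K$. Lemma 1 gives $T(n)=O(2^K)=O(\log2n)$. A state is a fixed number of subsets of $M$, which gives the bound on $|Q|$.

The case $\varepsilon=0$ is §4, so let $\varepsilon>0$. Fix $i<n$, and let $v$ be the final node of $Y$ at position $i$.

After the outermost call of stage $k$ exits, fewer than $2G2^k$ steps remain. Each moves data by at most $2^{2^k}P_{k+1}$. So $v$ depends on at most $C_4^{2^k}$ output blocks of that call, for a constant $C_4$. It uses only their middle entries.

Suppose that, for every $k$, all these blocks have $D<2^{k-1}$. By (5), their middle entries are the correct singletons in both comparison runs. Both runs then have the value $\{y_i\}$ at $v$. If $v$ also has no rank, Lemma 2 shows that its actual value is $\{y_i\}$. Lemmas 3 and 4 give

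$$\Pr[\text{output }i\text{ is wrong}]\le\sum_{j\ge0}(C_1\varepsilon)^{3^j}+\sum_{k\ge0}(C_3C_4^2\varepsilon)^{\lceil2^{k-1}\rceil}.$$

For $\varepsilon$ below an absolute constant, this is $O(\varepsilon)$. Enlarging $C$ makes the theorem trivial for all other $\varepsilon$. □

### B.6 Transfer and exact sequences (Corollaries 1 and 2)

**Realizing the rule.** We follow the finite interpolation of Anonymous (2027, Appendix B.2). Encode the state, input and position bit by one-hot vectors in separate coordinates. Give each sentinel symbol its own state code, with a dummy input and bit.

Attention with fixed positive weights writes a mixture of the self, partner and sentinel codes into an empty buffer. The sentinel coordinates reveal $f_t$ and whether the partner exists. Subtracting the known self term reveals the partner. Distinct arguments of $\Phi$ thus give distinct vectors. Two coordinates fixed at $0$ and $1$ keep them distinct under LayerNorm. A two-layer ReLU network can take any prescribed values on a finite set, so it can write the next state and clear the other coordinates. All state codes have the same mean and variance, so the loop normalization can be chosen to fix them.

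**Corollary 1.** Declare $(i,t)$ faulty when the projected output differs from $\Phi$ applied to the actual arguments. Given all earlier iterations, these events are independent across $i$, and each has probability at most $\varepsilon$. Conditioning in time order shows that the faults are $\varepsilon$-bounded, so Theorem 1 applies.

For the exact block above, Gaussian noise causes a fault only if its norm reaches half the least distance between codewords. This probability is independent of $n$ and tends to zero with $\sigma$. □

**Corollary 2.** Choose $K$ as in B.5. Run stage $K$, and then run stage $-1$ directly with $A=P_K$. The closing sweep of stage $K$ and this last stage take $O(K+\log P_K)=O(K^2)$ iterations. Assume that they are fault-free.

The sweep is a $(K-1)$-ladder and contains no hit node. No node of $Y$ at its end can therefore have a rank below $K$. Ranks above $K$ do not occur. As in B.5, the live nodes of $Y$ at positions below $n$ are all correct except with probability

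$$n\Big[(C_1\varepsilon)^{3^K}+(C_3C_4^2\varepsilon)^{2^{K-1}}\Big].$$

The last stage then computes every $y_i$. Since $n\le2^{2^{K-1}}$, the displayed bound is at most $(C\varepsilon)^{2^{K-1}}\le(C\varepsilon)^{\log_2n}$ for a large enough $C$ and $C\varepsilon\le1$. For $C\varepsilon>1$ there is nothing to prove. □

### B.7 The reading obstruction (Proposition 1)

Each of the $N$ tokens has all its relevant reads reset with probability at least $\varepsilon^m$. These events are independent. So at least one occurs, say for token $j$, except with probability at most $\exp(-N\varepsilon^m)$.

Condition on such a fault set. The last output is then a function of the inputs other than $x_j$. Given those inputs, the group product $y_{n-1}$ is uniform on $M$. The output is therefore correct with conditional probability $1/|M|$. □
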